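# Block stochastic gradient methods with a fixed partition attain the optimal mini-batch complexity for linear ill-posed problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a linear ill-posed problem with $n=lr$ scalar equations, of which $r$ are used in each step, under a power-type source condition of any order $p>0$. We determine how many steps a linear iteration needs to reach the optimal error $\delta^{2p/(2p+1)}$. For small noise levels $\delta$ the answer is $(1+\sqrt{l/r})\,\delta^{-1/(2p+1)}$, up to a constant depending only on $p$. The lower bound allows a new batch in every step, while the upper bound is attained with one fixed partition into $l$ blocks. For $l=r$ this improves the known bound for fixed blocks by a factor $n^{1/4}$. In the remaining ranges of $n$, $r$ and $\delta$, our bounds match up to a constant if $p\le 1/2$, and up to a double logarithm otherwise. The proof combines a Kadison–Singer partition with an analysis of momentum in a resolvent norm.

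**Keywords:** block stochastic gradient descent; ill-posed problems; power-type source condition; optimal complexity; Kadison–Singer theorem

## 1. Introduction

Large ill-posed problems are often solved by iterations that use only part of the data in each step. Under a power-type source condition, the best attainable order of accuracy is classical [1]. What distinguishes such iterations is therefore the number of steps they need to reach it, and how that number depends on the grouping of the data.

Let $a_1,\dots,a_n$ be elements of a real Hilbert space $\mathcal X$. We seek $x^\dagger\in\mathcal X$ from the data
$$y_i^\delta=\langle a_i,x^\dagger\rangle+\xi_i,\qquad 1\le i\le n,\qquad \frac1n\sum_{i=1}^n\xi_i^2\le\delta^2. \tag{1.1}$$
Give the data space $\mathcal Y=\mathbb R^n$ the norm $\|y\|^2=n^{-1}\sum_i y_i^2$, and put
$$Ax:=(\langle a_i,x\rangle)_{i=1}^n,\qquad B:=A^*A=\frac1n\sum_{i=1}^n a_i\otimes a_i .$$
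Let $n=lr$, and split the indices into blocks $\mathcal J_1,\dots,\mathcal J_l$ of size $r$. The block gradients and block operators are
$$g_j(x):=\frac1r\sum_{i\in\mathcal J_j}\big(\langle a_i,x\rangle-y_i^\delta\big)a_i,\qquad B_j:=\frac1r\sum_{i\in\mathcal J_j}a_i\otimes a_i .$$
Wang, Chen, Cheng and Jiang [2] proposed the block stochastic gradient descent (Block SGD)
$$x_{k+1}=x_k-\eta_k\,g_{j_k}(x_k), \tag{1.2}$$
where $j_k$ is uniform on $\{1,\dots,l\}$. Its partition stays fixed, whereas mini-batch SGD draws a new set of $r$ equations in every step. Their estimates and experiments raise two questions. How much can a block of size $r$ gain? Is anything lost by never changing the blocks?

**Remark 1.1.** The usual explanation of the benefit of batches fails for fixed blocks. With exact data, a freshly drawn batch gives a gradient with variance at most $r^{-1}\|Av\|^2$, where $v=x-x^\dagger$. Now take orthonormal vectors $e_0,\dots,e_n$, the rows $a_i=(e_0+e_i)/\sqrt2$, and *any* partition with $l\ge2$. For $v=\sum_{i\in\mathcal J_1}e_i-\sum_{i\in\mathcal J_2}e_i$ we have $\|Av\|^2=1/l$, $\langle Bv,e_0\rangle=0$ and $\langle B_1v,e_0\rangle=-\langle B_2v,e_0\rangle=1/2$. Hence
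$$\frac1l\sum_{j=1}^l\|(B_j-B)v\|^2\ge\frac12\|Av\|^2 .$$
No choice of partition restores the factor $1/r$.

Error estimates for SGD under source conditions were obtained in [3–5], and for a variance-reduced variant in [6]. To compare step counts, write $T=\delta^{-2/(2p+1)}$, so that $1/T$ is the usual regularization parameter. Semi-iterative methods need order $\sqrt T$ full gradients [7], that is, $l\sqrt T$ block steps. With resampled batches, Katyusha [8] solves the Tikhonov equation in order $l+\sqrt T+\sqrt{nT}/r$ steps, up to a logarithm. Woodworth and Srebro [9] obtained the corresponding count $\sqrt T+T/r$ for interpolation problems; see also [10] for classical momentum. The analyses in [8, 9] use the factor $1/r$ that Remark 1.1 rules out.

For a fixed partition, one can treat the blocks as the terms of a finite sum. This gives $l+\sqrt{lT}$ steps up to a logarithm, which is optimal for general finite sums [11]. Choosing blocks of small norm [12–14] does not improve this worst case, since $\|B_j\|\ge1/2$ for every block in Remark 1.1. Methods based on Hessian similarity [15], with $\|B_j-B\|$ of order $r^{-1/2}$, need $l+l^{3/4}r^{-1/4}\sqrt T$ local solves. For $l=r$ this is again $l+\sqrt{lT}$. For block Gauss–Seidel iterations and block preconditioners, fixed partitions can be much slower than resampled ones [16, 17].

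In this paper, we show that fixing the partition costs nothing in the worst case. The optimal number of steps is
$$\sqrt T+\frac{\min\{T,\sqrt{nT}\}}{r}+\frac{\min\{n,T^{2p}\}}{r}, \tag{1.3}$$
both for arbitrary batches and for one suitable partition. For $p>1/2$, our upper bound has an extra factor in the last term, of order at most $\ln\ln(16+l)$. To our knowledge, neither the attainability of this count with fixed blocks nor its dependence on $p$ was known.

The main idea is to measure block gradients in the norm induced by $(B+\theta I)^{-1}$. For a Kadison–Singer partition [18] and $\theta\ge1/r$, their second moment in this norm is bounded by the squared residual, up to a constant. We show that this is enough for Nesterov's iteration to accelerate.

Several ingredients come from earlier work. The Kadison–Singer theorem was applied to iterative solvers in [19] and to sampling in [20]. Our Lyapunov function interpolates between the Euclidean one and the inverse-Hessian one of [21, 22]. The outer iteration combines shifted problems [23], random preconditioners [24] and acceleration under strong growth [25]. We also use regularization paths [26], nonstationary iterated Tikhonov regularization [27] and a doubly exponential schedule in the spirit of [28]. The lower bound follows the polynomial approach of [29], and one of its examples is the matrix studied in [30].

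Section 2 states the main results. Section 3 contains the technical lemmas, and Section 4 the proofs. Section 5 applies the results to an elliptic inverse source problem.

## 2. Main results

We write $\|v\|_M^2=\langle Mv,v\rangle$, use $\preceq$ for the order of self-adjoint operators, and identify scalars with multiples of $I$. The letter $c$ denotes positive constants that depend only on their subscripts.

A *step* is one evaluation of some $g_j$. The product $B_jv=g_j(v)-g_j(0)$ takes two steps. The full gradient $g(x):=l^{-1}\sum_jg_j(x)=A^*(Ax-y^\delta)$ takes $l$ steps.

**Assumption 2.1** (Normalization). *We have $\|a_i\|\le1$ for all $i$.*

This is assumed throughout. It implies $0\preceq B_j\preceq I$ and $0\preceq B\preceq I$.

**Assumption 2.2** (Source condition). *For some $p>0$, we have $x^\dagger=B^pw$ with $\|w\|\le1$.*

The initial guess is zero, which can be arranged by translation. The quality of a partition is measured by a single number.

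**Definition 2.3.** Let $\rho\ge1$. A partition is *$\rho$-balanced* if
$$B_j\preceq 8\,(B+\rho^{-1})\qquad\text{for all }1\le j\le l. \tag{2.1}$$

Every partition is $1$-balanced. The first result shows that much more is always possible.

**Theorem 2.4.** *Every system (1.1) has an $r$-balanced partition into $l$ blocks of size exactly $r$. If $n\ge3$ and $r\ge\ln n$, a uniformly random partition is $(r/\ln n)$-balanced with probability at least $1-n^{-6}$.*

All our methods are built from the following form of Nesterov's iteration. With $h(v)=g_j(v)+\gamma v$ and $j$ uniform, it is Block SGD with momentum for the Tikhonov functional.

---

**Algorithm 1** Averaged momentum iteration

**Require:** A random map $h:\mathcal X\to\mathcal X$, a starting point $x_0$, a parameter $\theta>0$ and $k\in\mathbb N$.

1. Set $\eta=1/60$ and $u_0=z_0=x_0$.
2. For $t=0,\dots,k-1$, draw an independent copy $h_t$ of $h$ and set
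$$v_t=\frac{u_t+\eta\theta z_t}{1+\eta\theta},\qquad u_{t+1}=v_t-\eta\,h_t(v_t),\qquad z_{t+1}=z_t-\frac\eta\theta\,h_t(v_t).$$
3. Return $\bar v=k^{-1}\sum_{t=0}^{k-1}v_t$.

---

For $T\ge1$ and $m>0$, define
$$K_\rho(T):=\sqrt T+\min\Big\{\frac T\rho,\sqrt{\frac{lT}{\rho}}\Big\},\qquad E_m(T):=\|(I+TB)^{-m}x^\dagger\|+\sqrt T\,\delta .$$
For integer $m$, the quantity $E_m(T)$ is, up to a constant, the standard error bound for $m$-times iterated Tikhonov regularization. The next theorem needs no source condition.

**Theorem 2.5.** *Let the partition be $\rho$-balanced and let $T\ge1$. The methods constructed in Section 4.3 have the following properties.*

(i) *The first uses at most $cK_\rho(T)$ steps, and its output $x$ satisfies*
$$\big(\mathbb E\|x-x^\dagger\|^2\big)^{1/2}\le3E_{1/2}(T).$$

(ii) *For $m\in\mathbb N$, the second uses at most*
$$c_m\Big[K_\rho(T)+l+l\log_2\Big(1+\frac{\ln T}{\ln(2+l/K_\rho(T))}\Big)\Big]$$
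*steps, and its output satisfies $(\mathbb E\|x-x^\dagger\|^2)^{1/2}\le c_mE_m(T)$.*

*Both methods only form linear combinations of block gradients. Their coefficients depend only on $l$, $\rho$, $T$ and $m$.*

To state optimality, we specify the competing methods.

**Definition 2.6.** A *linear batch method with $k$ steps* may first renumber the equations by a possibly random permutation depending on $A$. It then computes
$$x_t=\sum_{s<t}\ \sum_{i\in\mathcal I_s}\alpha_{t,s,i}\big(\langle a_i,x_s\rangle-y_i^\delta\big)a_i,\qquad 1\le t\le k+1, \tag{2.2}$$
and returns $x_{k+1}$. Here $|\mathcal I_s|\le r$. The sets $\mathcal I_s$ and the real coefficients $\alpha_{t,s,i}$ may be random. They are independent of the permutation, and their joint law depends only on $n,r,p,\delta$. The method has a *fixed partition* if every $\mathcal I_s$ is one of the $l$ consecutive blocks of $r$ indices.

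This class contains Landweber and semi-iterative methods, Block SGD, mini-batch SGD, momentum methods, SVRG, SAGA and Katyusha, with any parameters chosen from $n,r,p,\delta$.

For $0<\delta\le1$, put
$$T:=\delta^{-\frac2{2p+1}},\quad \varepsilon:=\delta^{\frac{2p}{2p+1}},\quad K:=\sqrt T+\frac{\min\{T,\sqrt{nT}\}}r,\quad L:=\frac{\min\{n,T^{2p}\}}r .$$
Let $\Lambda:=1$ if $p\le1/2$, and let $\Lambda:=1+\log_2\big(1+\ln T/\ln(2+L/K)\big)$ if $p>1/2$.

**Theorem 2.7.** *Let $p>0$ and $n=lr$.*

(i) *There is a linear batch method with a fixed partition and at most $c_p(K+\Lambda L)$ steps such that*
$$\big(\mathbb E\|x-x^\dagger\|^2\big)^{1/2}\le c_p\,\varepsilon$$
*for every problem (1.1) satisfying Assumptions 2.1 and 2.2. If $p\le1/2$ or $T^{2p}\ge n$, any $r$-balanced partition can be used. Otherwise the partition is drawn once at random, independently of the data.*

(ii) *For every $M\ge1$ there is $\delta_0=\delta_0(p,M)>0$ with the following property. Let $\delta\le\delta_0$. If a linear batch method has root mean squared error at most $M\varepsilon$ on all such problems with $\xi=0$, then it uses at least $c_{p,M}(K+L)$ steps.*

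**Remark 2.8.** We record three consequences.

(i) We always have $\Lambda L\le c\,(K+L\ln\ln(16+L))$. This is clear if $T\le(16+L)^4$, and otherwise $\Lambda L\le c\sqrt T$. Hence, for every $p>0$ and $T\ge n(\ln\ln(16+l))^2$, both bounds have the order
$$\big(1+\sqrt{l/r}\,\big)\,\delta^{-1/(2p+1)} .$$
For $r\le\sqrt n$, the step count falls in proportion to $1/r$. For $r\ge\sqrt n$, it has the same order as the number of *full* gradients in an optimal semi-iterative method.

(ii) The dependence on $\rho$ in Theorem 2.5(i) is sharp. Suppose that $\rho$ divides $r$. Take a system of $l\rho$ equations, partition it by Theorem 2.4 into blocks of size $\rho$, and repeat each equation $r/\rho$ times. This leaves every $g_j$ unchanged. Theorem 2.7(ii), with $(l\rho,\rho)$ in place of $(n,r)$, gives a lower bound of order $K_\rho(T)$. In particular, a poor partition can force $\sqrt{lT}$ steps when $T\ge l$.

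(iii) Iteration (1.2) with $0\le\eta_k\le1$ needs at least order $T$ steps in the worst case, whatever the block size. Indeed, if all rows equal $\sqrt\tau e_0$ and $x^\dagger=\tau^pe_0$, its error for exact data is at least $\tau^p(1-\tau)^k$. Take $\tau$ to be a large constant multiple of $1/T$.

**Remark 2.9.** The parameter choice is a priori, and the cost of forming the partition is not counted. A random partition needs no information about $A$ and loses at most a factor of order $\ln n$ in Theorem 2.5. Polynomial-time Kadison–Singer algorithms with other constants appear in [31, 32]; we do not use them. The lower bound does not cover coefficients adapted to the operator, as in conjugate gradients. Some restriction is necessary, since $l$ steps touch the whole matrix. We do not know whether $\Lambda$ can be removed.

## 3. Technical results

For $\gamma>0$, write $W_\gamma:=B+\gamma$. We will use the standard spectral bounds
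$$\|W_\gamma^{-1/2}A^*\|\le1,\qquad \|W_\gamma^{-1}A^*\|\le\frac1{2\sqrt\gamma}. \tag{3.1}$$

### 3.1. Some technical inequalities

Let $\hat x_\gamma:=W_\gamma^{-1}A^*y^\delta$ be the Tikhonov solution, and let $R_\gamma:=\|A\hat x_\gamma-y^\delta\|$.

**Lemma 3.1.** *For all $\gamma>0$, we have $R_{2\gamma}\le2R_\gamma$ and $\|\hat x_\gamma-\hat x_{2\gamma}\|_{W_\gamma}\le R_\gamma$. If $\gamma\ge1$, then $\|\hat x_\gamma\|_{W_\gamma}^2\le2R_\gamma^2$.*

*Proof.* The first bound follows from $R_\gamma=\|\gamma(AA^*+\gamma)^{-1}y^\delta\|$. The normal equations give
$$W_\gamma(\hat x_\gamma-\hat x_{2\gamma})=\gamma\hat x_{2\gamma}=\tfrac12A^*(y^\delta-A\hat x_{2\gamma}).$$
By (3.1), $\|\hat x_\gamma-\hat x_{2\gamma}\|_{W_\gamma}\le R_{2\gamma}/2\le R_\gamma$. Finally, $\|\hat x_\gamma\|^2_{W_\gamma}=\langle AA^*(AA^*+\gamma)^{-1}y^\delta,y^\delta\rangle$, and $\lambda/(\lambda+\gamma)\le2\gamma^2/(\lambda+\gamma)^2$ for $0\le\lambda\le1\le\gamma$. □

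The next lemma is a form of the Bernstein–Walsh inequality.

**Lemma 3.2.** *For $0<a\le1/4$ there is a probability measure $\pi_a$ on $[a,1]$ such that*
$$\int|P|^\nu\,d\pi_a\ge\exp(-4\nu d\sqrt a)$$
*for every $\nu>0$ and every polynomial $P$ of degree at most $d$ with $P(0)=1$.*

*Proof.* The map $\phi(z)=\frac{1+a}2-\frac{1-a}4(z+z^{-1})$ sends the unit circle onto $[a,1]$ and vanishes at $z_0=(1-\sqrt a)/(1+\sqrt a)$. Let $\pi_a$ be the image under $\phi$ of the Poisson measure of $z_0$ on the circle. Since $z^dP(\phi(z))$ is a polynomial, the $\nu$-th power of its modulus is subharmonic. Thus $z_0^{\nu d}\le\int|P|^\nu d\pi_a$. It remains to note that $\ln(1/z_0)\le2\sqrt a/(1-\sqrt a)\le4\sqrt a$. □

We also need two published results.

**Lemma 3.3.** (i) ([18, Corollary 1.5]) *Let finitely many vectors $u_i\in\mathbb C^d$ satisfy $\sum_iu_iu_i^*=I$ and $\|u_i\|^2\le\mu$. For every $l\in\mathbb N$, the indices can be split into $l$ possibly empty sets $\mathcal S_j$ with*
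$$\Big\|\sum_{i\in\mathcal S_j}u_iu_i^*\Big\|\le\big(l^{-1/2}+\sqrt\mu\big)^2 .$$

(ii) (A special case of [33, Theorem 2.2]) *Let $X_1,\dots,X_r$ be sampled uniformly without replacement from a finite family of positive semidefinite $d\times d$ matrices of norm at most $\mu$. If $\|\mathbb E\sum_iX_i\|\le1$, then*
$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|\ge8\Big)\le d\,(e/8)^{8/\mu}.$$

Part (i) also holds when $\sum_iu_iu_i^*\preceq I$. One adds sufficiently short vectors to make up the difference and discards them afterwards.

### 3.2. Stochastic analysis

Let $A_jx:=(\langle a_i,x\rangle)_{i\in\mathcal J_j}$, where $\mathbb R^{\mathcal J_j}$ has the norm $\|y\|^2=r^{-1}\sum_i y_i^2$. Then $B_j=A_j^*A_j$. For $f\in\mathcal Y$, let $f^{(j)}$ be its restriction to $\mathcal J_j$. The following bound replaces the missing variance reduction.

**Lemma 3.4.** *Let the partition be $\rho$-balanced, let $\vartheta\ge1/\rho$ and let $G=(B+\vartheta)^{-1}$. Then, for all $v\in\mathcal X$ and $f\in\mathcal Y$,*
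$$\frac1l\sum_{j=1}^l\|A_j^*(A_jv-f^{(j)})\|_G^2\le8\|Av-f\|^2 .$$

*Proof.* By (2.1), $\|G^{1/2}A_j^*\|^2=\|G^{1/2}B_jG^{1/2}\|\le8$. Moreover, $l^{-1}\sum_j\|A_jv-f^{(j)}\|^2=\|Av-f\|^2$. □

The next lemma analyzes Algorithm 1 with a free weight $G$. It will be applied with two different weights.

**Lemma 3.5.** *Let $G\succeq0$ and $0\preceq H\preceq2$ be commuting bounded self-adjoint operators, and put $Q:=GH(H+\theta)$. Suppose that for some $x_*\in\mathcal X$, some $\sigma\ge0$ and all $v\in\mathcal X$,*
$$\mathbb E\,h(v)=H(v-x_*),\qquad \mathbb E\|h(v)\|_G^2\le20\big(\|v-x_*\|_Q^2+\sigma^2\big). \tag{3.2}$$
*Then the output of Algorithm 1 satisfies*
$$\mathbb E\|\bar v-x_*\|_Q^2\le\frac{60}k\|x_0-x_*\|^2_{G(H+\theta^2)}+\sigma^2 .$$

*Proof.* By translation, assume $x_*=0$. Put $V_t:=\|u_t\|_{GH}^2+\theta^2\|z_t\|_G^2$. Let $\mathbb E_t$ denote expectation conditional on $h_0,\dots,h_{t-1}$. Expanding the updates gives
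$$\begin{aligned}
\mathbb E_t\|u_{t+1}\|_{GH}^2&\le\|v_t\|_{GH}^2-2\eta\|v_t\|_{GH^2}^2+2\eta^2\,\mathbb E_t\|h_t(v_t)\|_G^2,\\
\theta^2\,\mathbb E_t\|z_{t+1}\|_G^2&=\theta^2\|z_t\|_G^2-2\eta\theta\langle GHv_t,z_t\rangle+\eta^2\,\mathbb E_t\|h_t(v_t)\|_G^2 .
\end{aligned}$$
Since $u_t-v_t=\eta\theta(v_t-z_t)$, convexity yields
$$\|v_t\|_{GH}^2\le\|u_t\|_{GH}^2-2\eta\theta\|v_t\|_{GH}^2+2\eta\theta\langle GHv_t,z_t\rangle .$$
When these three relations are added, the mixed terms cancel. Using (3.2) and $60\eta=1$, we obtain
$$\mathbb E_tV_{t+1}\le V_t-2\eta\|v_t\|_Q^2+3\eta^2\,\mathbb E_t\|h_t(v_t)\|_G^2\le V_t-\eta\|v_t\|_Q^2+\eta\sigma^2 .$$
Take expectations, sum over $t<k$ and apply Jensen's inequality. The claim follows because $V_0=\|x_0\|^2_{G(H+\theta^2)}$. □

## 4. Proof of main results

We first construct the partition and then a solver for equations with the operator $W_\gamma$. This solver yields the regularization methods. The lower bound is proved last.

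### 4.1. Balanced partitions

*Proof of Theorem 2.4.* We may work in the span of the $a_i$, which has dimension at most $n$.

(Step 1) Put $u_i=n^{-1/2}W_{1/r}^{-1/2}a_i$. Then $\sum_iu_i\otimes u_i\preceq I$ and $\|u_i\|^2\le r/n=1/l$. Lemma 3.3(i) gives a partition into sets $\mathcal S_1,\dots,\mathcal S_l$ with $\sum_{i\in\mathcal S_j}u_i\otimes u_i\preceq4/l$.

(Step 2) We equalize their sizes as in Walker's alias method [34]. Suppose that $m\ge2$ sets remain, with $mr$ elements in total. A smallest set has at most $r$ elements, and some other set has at least $r$. Fill the former up to size $r$ from the latter, and remove it as a finished block. The last remaining set has size $r$.

Each resulting block lies in the union of at most two of the $\mathcal S_j$. Hence
$$W_{1/r}^{-1/2}B_jW_{1/r}^{-1/2}=l\sum_{i\in\mathcal J_j}u_i\otimes u_i\preceq8,$$
which is (2.1) with $\rho=r$.

(Step 3) For a random partition, let $\rho=r/\ln n$. Apply Lemma 3.3(ii) to the matrices $r^{-1}W_{1/\rho}^{-1/2}(a_i\otimes a_i)W_{1/\rho}^{-1/2}$, whose norms are at most $1/\ln n$. Since $e/8<e^{-1}$, a given block violates (2.1) with probability at most $n^{-7}$. A union bound completes the proof. □

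### 4.2. Stochastic error

In this subsection and the next, the partition is $\rho$-balanced. For $0<\gamma\le1$, put
$$\theta_\gamma:=\max\{\sqrt\gamma,1/\rho\},\qquad\kappa_\gamma:=\theta_\gamma/\gamma,\qquad\gamma_*:=1/(l\rho).$$
The definition of $K_\rho$ gives
$$\kappa_\gamma\le K_\rho(1/\gamma)\ \text{ if }\gamma\ge\gamma_*,\qquad l\le K_\rho(1/\gamma)\ \text{ if }\gamma\le\gamma_*, \tag{4.1}$$
and
$$K_\rho(T/u)\le u^{-1/2}K_\rho(T)\qquad\text{for }1\le u\le T. \tag{4.2}$$

**Lemma 4.1.** *Let $0<\gamma\le1$, $f\in\mathcal Y$, $b\in\mathcal X$ and $x_*=W_\gamma^{-1}(A^*f+b)$. Run Algorithm 1 with $\theta=\theta_\gamma$ and*
$$h(v)=A_j^*(A_jv-f^{(j)})+\gamma v-b,$$
*where $j$ is uniform on $\{1,\dots,l\}$. Then*
$$\mathbb E\|\bar v-x_*\|_{W_\gamma}^2\le\frac{120\kappa_\gamma}k\|x_0-x_*\|_{W_\gamma}^2+\|Ax_*-f\|^2, \tag{4.3}$$
$$\|\mathbb E\bar v-x_*\|_{W_\gamma}^2\le\frac{120\kappa_\gamma}k\|x_0-x_*\|_{W_\gamma}^2. \tag{4.4}$$

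*Proof.* Take $H=W_\gamma$ and $G=(W_\gamma+\theta)^{-1}$, so that $Q=W_\gamma$. The mean of $h(v)$ is $W_\gamma(v-x_*)$. Its variance equals that of $A_j^*(A_jv-f^{(j)})$. By Lemma 3.4,
$$\mathbb E\|h(v)\|_G^2\le\|v-x_*\|_{W_\gamma}^2+8\|Av-f\|^2\le17\|v-x_*\|_{W_\gamma}^2+16\|Ax_*-f\|^2 .$$
Thus (3.2) holds with $\sigma=\|Ax_*-f\|$. Since $G\preceq1/\theta$ and $\theta^2\ge\gamma$,
$$G(H+\theta^2)\preceq\Big(\frac1\theta+\frac\theta\gamma\Big)W_\gamma\preceq2\kappa_\gamma W_\gamma .$$
Lemma 3.5 now gives (4.3).

By independence, the means of $u_t,v_t,z_t$ follow Algorithm 1 with the deterministic map $v\mapsto W_\gamma(v-x_*)$. This map satisfies (3.2) with $\sigma=0$, which gives (4.4). □

**Lemma 4.2.** *For $0<\gamma\le1$ and $q\in\mathbb N$, there is a random linear operator $S_{\gamma,q}$ that can be applied in at most $cq^2K_\rho(1/\gamma)$ steps and satisfies*
$$\mathbb E\|S_{\gamma,q}b-W_\gamma^{-1}b\|_{W_\gamma}^2\le q^{-1}\|W_\gamma^{-1}b\|_{W_\gamma}^2\qquad\text{for all }b\in\mathcal X. \tag{4.5}$$

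*Proof.* Write $x_*=W_\gamma^{-1}b$.

(Step 1) Suppose $\gamma\ge\gamma_*$. Use Lemma 4.1 with $f=0$, $x_0=0$ and $k=\lceil240q\kappa_\gamma\rceil$. In the $W_\gamma$-norm, the output has squared bias at most $\|x_*\|^2_{W_\gamma}/(2q)$. Since $\|Ax_*\|\le\|x_*\|_{W_\gamma}$, its variance is at most $2\|x_*\|^2_{W_\gamma}$.

Let $S_{\gamma,q}b$ be the average of $4q$ independent runs. Then (4.5) holds, and (4.1) gives the cost. The recursion for the means also shows that $\mathbb ES_{\gamma,q}$ is a real polynomial in $B$.

(Step 2) Suppose $\gamma<\gamma_*$. Put $W_*=W_{\gamma_*}$, $S=S_{\gamma_*,4}$ and $\bar S=\mathbb ES$. The operator $\bar S$ is self-adjoint and commutes with $B$. By (4.5) and the Jensen and Minkowski inequalities,
$$\tfrac12W_*^{-1}\preceq\bar S\preceq\tfrac32W_*^{-1},\qquad\mathbb E\|Sv\|_{W_*}^2\le\tfrac94\|v\|^2_{W_*^{-1}}. \tag{4.6}$$
Run Algorithm 1 with
$$h(v)=S(W_\gamma v-b),\qquad x_0=0,\qquad\theta=\sqrt{\gamma/\gamma_*},$$
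where $W_\gamma v$ is computed from all $l$ blocks.

Take $H=\bar SW_\gamma$ and $G=\bar S^{-1}$. Then $GH=W_\gamma$ and $Q=W_\gamma(H+\theta)$. Since $\theta^2\le(\lambda+\gamma)/(\lambda+\gamma_*)\le1$ for $\lambda\ge0$, we have $\theta^2/2\preceq H\preceq3/2$. By (4.6),
$$\mathbb E\|h(v)\|_G^2\le\tfrac92\|W_\gamma(v-x_*)\|^2_{W_*^{-1}}\le9\|W_\gamma(v-x_*)\|^2_{\bar S}\le9\|v-x_*\|_Q^2 .$$
So (3.2) holds with $\sigma=0$. Moreover, $Q\succeq\theta W_\gamma$ and $G(H+\theta^2)\preceq3W_\gamma$. Lemma 3.5 gives
$$\mathbb E\|\bar v-x_*\|_{W_\gamma}^2\le\frac{180}{k\theta}\|x_*\|^2_{W_\gamma}.$$
Choose $k=\lceil180q/\theta\rceil$ and set $S_{\gamma,q}b=\bar v$.

Each evaluation of $h$ takes at most $c(l+\sqrt{l\rho})$ steps, and $1/\theta=(l\rho\gamma)^{-1/2}$. The total is at most
$$cq\Big(\sqrt{\frac l{\rho\gamma}}+\frac1{\sqrt\gamma}\Big)=cqK_\rho(1/\gamma).\qquad\square$$

For $x\in\mathcal X$, let $\Phi_\gamma(x):=x-W_\gamma^{-1}g(x)$. This is the Tikhonov solution centered at $x$, and $\Phi_\gamma(0)=\hat x_\gamma$. A *correction* is the update
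$$v\longmapsto v-S_{\gamma,q}\big(g(v)+\gamma(v-x)\big), \tag{4.7}$$
with a fresh copy of $S_{\gamma,q}$. The argument of $S_{\gamma,q}$ equals $W_\gamma(v-\Phi_\gamma(x))$. By Lemma 4.2, a correction therefore multiplies $\|v-\Phi_\gamma(x)\|^2_{W_\gamma}$ by at most $1/q$ in conditional expectation. It takes at most $l+cq^2K_\rho(1/\gamma)$ steps.

### 4.3. Total error

*Proof of Theorem 2.5(i).* Choose $\gamma_0\in[1,2)$ and an integer $N\ge0$ with $2^{-N}\gamma_0=1/T$. Put $\gamma_s=2^{-s}\gamma_0$ and $x_0=0$. For $s=1,\dots,N$, obtain $x_s$ from $x_{s-1}$ as follows.

- If $\gamma_s\ge\gamma_*$, run the iteration of Lemma 4.1 from $x_{s-1}$, with $\gamma=\gamma_s$, $f=y^\delta$, $b=0$ and $k=\lceil2160\kappa_{\gamma_s}\rceil$.
- If $\gamma_s<\gamma_*$, apply one correction (4.7) to $v=x_{s-1}$, with $\gamma=\gamma_s$, center $0$ and $q=18$.

By (4.1), stage $s$ costs at most $cK_\rho(1/\gamma_s)$. By (4.2), these costs sum to at most $cK_\rho(T)$.

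Let $D_s:=\mathbb E\|x_s-\hat x_{\gamma_s}\|^2_{W_{\gamma_s}}$. In both cases, Lemma 3.1 and $W_{\gamma_s}\preceq W_{\gamma_{s-1}}$ give
$$D_s\le\tfrac1{18}\,\mathbb E\|x_{s-1}-\hat x_{\gamma_s}\|^2_{W_{\gamma_s}}+R_{\gamma_s}^2\le\tfrac19\big(D_{s-1}+R_{\gamma_s}^2\big)+R_{\gamma_s}^2 .$$
The same lemma gives $D_0\le2R_{\gamma_0}^2$ and $R_{\gamma_{s-1}}^2\le4R_{\gamma_s}^2$. By induction, $D_s\le2R_{\gamma_s}^2$ for all $s$. In particular,
$$\mathbb E\|x_N-\hat x_{1/T}\|^2\le2TR_{1/T}^2 .$$
Finally, spectral calculus and (3.1) yield
$$\sqrt TR_{1/T}\le\|(TB)^{1/2}(I+TB)^{-1}x^\dagger\|+\sqrt T\delta\le E_{1/2}(T),$$
$$\|\hat x_{1/T}-x^\dagger\|\le\|(I+TB)^{-1}x^\dagger\|+\tfrac12\sqrt T\delta\le E_{1/2}(T).$$
The root mean squared error of $x_N$ is thus at most $(1+\sqrt2)E_{1/2}(T)$. □

*Proof of Theorem 2.5(ii).* Put
$$\beta=2+\frac l{K_\rho(T)},\qquad\omega_i=\beta^{2^i},\qquad\gamma_i=\frac{\omega_i}{\beta T},\qquad q_i=\lceil\omega_i^{1/8}\rceil\qquad(i\ge0).$$
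Then $\gamma_0=1/T$. Let $N$ be the largest index with $\gamma_N\le1$.

Start from $x=0$ and go through the stages $i=N,N-1,\dots,0$. Each stage consists of $m+1$ updates $x\mapsto x^+$. To compute $x^+$, start from $v=x$ and apply $8(4m+6)$ corrections with center $x$ and parameters $\gamma_i,q_i$. By (3.1), $\|x-\Phi_{\gamma_i}(x)\|_{W_{\gamma_i}}\le\|Ax-y^\delta\|$. Therefore
$$x^+=\Phi_{\gamma_i}(x)+\zeta,\qquad\mathbb E\big[\|\zeta\|^2_{W_{\gamma_i}}\,\big|\,x\big]\le\omega_i^{-4m-6}\|Ax-y^\delta\|^2. \tag{4.8}$$

(Step 1) We count the steps. By (4.2),
$$\sum_{i=0}^Nq_i^2K_\rho(1/\gamma_i)\le4\sqrt\beta\,K_\rho(T)\sum_{i\ge0}\omega_i^{-1/4}\le c\beta K_\rho(T)\le c\big(K_\rho(T)+l\big).$$
The full gradients in (4.7) cost $c_ml(N+1)$. Since $2^N\le1+\ln T/\ln\beta$, the asserted count follows.

(Step 2) We estimate the exact sequence $\bar x^+=\Phi_{\gamma_i}(\bar x)$, which starts at $0$ and uses the same parameters. Write $E=E_m(T)$. Its error satisfies
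$$\bar x^+-x^\dagger=(I+B/\gamma_i)^{-1}(\bar x-x^\dagger)+W_{\gamma_i}^{-1}A^*\xi .$$
The last stage contributes the factor $(I+TB)^{-m-1}$, and $\gamma_i\ge2^i/T$. By (3.1), the final exact iterate satisfies
$$\|\bar x-x^\dagger\|\le\|(I+TB)^{-m}x^\dagger\|+(m+1)\sum_{i=0}^N\frac\delta{2\sqrt{\gamma_i}}\le2(m+1)E. \tag{4.9}$$

We also claim that, throughout stage $i$,
$$\sqrt T\,\|A\bar x-y^\delta\|\le\omega_i^{2m+2}E. \tag{4.10}$$
Each exact update multiplies the residual by $(I+AA^*/\gamma_i)^{-1}$. Hence $\|A\bar x-y^\delta\|\le\|B^{1/2}\Pi(B)x^\dagger\|+\delta$, where $\Pi(\lambda)$ is the product of the factors $(1+\lambda/\gamma)^{-1}$ used so far. It suffices to show that
$$(1+T\lambda)^{m+1}\Pi(\lambda)\le\omega_i^{2m+2}\qquad\text{for }0\le\lambda\le1 .$$
Note that $1\le T\gamma_{i+1}=\omega_i^2/\beta\le\omega_i^2/2$. If $i<N$, then $\Pi(\lambda)\le(1+\lambda/\gamma_{i+1})^{-m-1}$, and the bound follows from $(1+T\lambda)/(1+\lambda/\gamma_{i+1})\le T\gamma_{i+1}$. If $i=N$, then $\gamma_{N+1}>1$, so $1+T\lambda\le2T\gamma_{N+1}\le\omega_N^2$. This proves (4.10).

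(Step 3) Let $D:=(\mathbb E\|x-\bar x\|^2_{I+TB})^{1/2}$, and let $D^+$ be the same quantity after an update in stage $i$. We have
$$x^+-\bar x^+=(I+B/\gamma_i)^{-1}(x-\bar x)+\zeta,\qquad I+TB\preceq TW_{\gamma_i}.$$
Minkowski's inequality, (4.8) and (4.10) give
$$D^+\le D+\omega_i^{-2m-3}\big(D+\omega_i^{2m+2}E\big).$$
Thus $D^++E\le(1+\omega_i^{-1})(D+E)$. Initially $D=0$, and $\sum_i\omega_i^{-1}<1$. At the end, therefore, $D\le e^{m+1}E$. Together with (4.9), this proves the error bound. □

### 4.4. Optimal number of steps

*Proof of Theorem 2.7(i).* We have $K=K_r(T)$ and $\sqrt T\delta=T^{-p}=\varepsilon$. For $m\ge p$, Assumption 2.2 gives $\|(I+TB)^{-m}x^\dagger\|\le\varepsilon$, and so $E_m(T)\le2\varepsilon$.

If $p\le1/2$, apply Theorem 2.5(i) to an $r$-balanced partition. If $p>1/2$ and $T^{2p}\ge n$, then $L=l$, and Theorem 2.5(ii) with $m=\lceil p\rceil$ gives the claim.

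It remains to treat $p>1/2$ and $T^{2p}<n$. Select $n'=r\lceil L\rceil$ equations uniformly without replacement, and note that $T\le T^{2p}\le n'\le n$. Give this subsystem an $r$-balanced partition. The other equations are grouped arbitrarily and never used.

Let $B'$ and $\delta'$ be the normal operator and the noise norm of the subsystem. Then $\mathbb E\delta'^2\le\delta^2$. The variance formula for sampling without replacement gives
$$\mathbb E\|(B-B')v\|^2\le\|B^{1/2}v\|^2/n'\qquad\text{for every fixed }v .$$
Put $F=I+TB$, $F'=I+TB'$ and $m=\lceil p\rceil$. Then
$$F'^{-m}-F^{-m}=\sum_{i=1}^mF'^{-(m+1-i)}\,T(B-B')\,F^{-i}.$$
Since $p>1/2$, we have $T\|B^{1/2}F^{-i}B^pw\|\le1$ for all $i\ge1$. Consequently,
$$\big(\mathbb E\|F'^{-m}x^\dagger\|^2\big)^{1/2}\le\varepsilon+m/\sqrt{n'}\le(m+1)\varepsilon .$$
Apply Theorem 2.5(ii) conditionally on the subsystem. The resulting root mean squared error is at most $c_p\varepsilon$. Since $n'\ge T$, the value of $K_r(T)$ for the subsystem is again $K$. The cost is therefore at most $c_p(K+\Lambda\lceil L\rceil)\le c_p(K+\Lambda L)$, where we used $\Lambda\le c\sqrt T$. □

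*Proof of Theorem 2.7(ii).* Put $T_0=(2M\varepsilon)^{-1/p}=(2M)^{-1/p}T$, and choose $\delta_0$ so that $T_0\ge4$. Suppose that $x^\dagger$ has norm $2M\varepsilon$ and lies in the spectral subspace of $B$ for $[1/T_0,1]$. Then Assumption 2.2 holds, so the method must satisfy
$$\mathbb E\|x_{k+1}-x^\dagger\|^2\le\tfrac14\|x^\dagger\|^2. \tag{4.11}$$
Below, $e_0,e_1,\dots$ are orthonormal and the data are exact.

(Step 1) We show that $k\ge c\sqrt{T_0}$. Let all rows equal $\sqrt\tau e_0$ with $\tau\in[1/T_0,1]$, and let $x^\dagger=2M\varepsilon e_0$. Renumbering has no effect.

For each realization of the sets and coefficients, induction in (2.2) gives $x^\dagger-x_{k+1}=P(\tau)x^\dagger$, where $P$ is a polynomial with $\deg P\le k$ and $P(0)=1$. The law of $P$ does not depend on $\tau$. Integrating (4.11) against $\pi_{1/T_0}$ and using Lemma 3.2, we obtain $\exp(-8k/\sqrt{T_0})\le1/4$.

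(Step 2) Suppose $T_0\ge4n$. We show that $kr\ge c\sqrt{nT_0}$. For $n=1$ this is Step 1, so let $n\ge2$. Take the unit rows
$$a_i=\sqrt{1-\tau}\,e_0+\sqrt\tau\,e_i,\qquad\tau\in[n/T_0,1].$$
Let the columns of $U\in\mathbb R^{n\times(n-1)}$ be a Euclidean orthonormal basis of the vectors with sum zero. Put $x^\dagger=\sum_i(Uz)_ie_i$, where $z$ is uniform on the sphere of radius $2M\varepsilon$ in $\mathbb R^{n-1}$. Then $Bx^\dagger=(\tau/n)x^\dagger$, so (4.11) applies. The data vector is $\sqrt\tau\,Uz$. A renumbering only relabels the $e_i$ and preserves the law of $Uz$, so we may ignore it.

Fix the sets and coefficients. List the at most $kr$ residuals $\langle a_i,x_s\rangle-y_i$, $i\in\mathcal I_s$, in a vector $\varrho$, ordered by $s$. By (2.2),
$$\varrho=Z(\tau)\varrho-\sqrt\tau\,VUz,\qquad x_{k+1}=\sum_i(C\varrho)_ia_i .$$
Here $V$ and $C$ are matrices independent of $\tau$. The matrix $Z(\tau)$ is strictly lower triangular. Its entries are affine in $\tau$, because the inner products $\langle a_i,a_{i'}\rangle$ are.

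Apply $U^\top$ to the coordinates of $x^\dagger-x_{k+1}$ along $e_1,\dots,e_n$. This shows that
$$\|x^\dagger-x_{k+1}\|\ge|\Psi(\tau)z|,\qquad\Psi(\tau):=I+\tau U^\top C(I-Z(\tau))^{-1}VU .$$
Since $\det(I-Z(\tau))=1$, Sylvester's determinant identity gives
$$\det\Psi(\tau)=\det\big(I-Z(\tau)+\tau VUU^\top C\big).$$
This is a polynomial of degree at most $kr$, equal to $1$ at $\tau=0$. Averaging over $z$ and using the arithmetic–geometric mean inequality, we find
$$\frac{\mathbb E_z|\Psi(\tau)z|^2}{(2M\varepsilon)^2}=\frac{\|\Psi(\tau)\|_{\rm HS}^2}{n-1}\ge|\det\Psi(\tau)|^{2/(n-1)} .$$
Now integrate against $\pi_{n/T_0}$ and average over the method. By (4.11) and Lemma 3.2,
$$\exp\Big(-\frac{8kr}{n-1}\sqrt{\frac n{T_0}}\Big)\le\frac14,$$
which gives $kr\ge c\sqrt{nT_0}$.

(Step 3) Suppose $T_0<4n$. We show that $kr\ge cT_0$. Let $d=\lfloor T_0/4\rfloor$, so that $1\le d\le n$. Let the rows run through $e_1,\dots,e_d$, each repeated at least $\lfloor n/d\rfloor$ times. On their span, $B\succeq1/(2d)\succeq1/T_0$.

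Take $x^\dagger=2M\varepsilon d^{-1/2}\sum_{i=1}^de_i$. The output lies in the span of at most $kr$ rows, so its squared error is at least $(1-kr/d)\|x^\dagger\|^2$. By (4.11), $kr\ge3d/4$.

Steps 1–3 together give $k\ge c_{p,M}K$.

(Step 4) We show that $k\ge c_{p,M}L$. Take $a_i=(e_0+e_i)/\sqrt2$ and $u=e_0+n^{-1}\sum_{i=1}^ne_i$. Then $Bu=\frac12(1+\frac1n)u$ and $\|u\|^2\le2$. Hence $x^\dagger=2^{-p-1/2}u$ satisfies Assumption 2.2.

If $kr>n/2$, there is nothing to prove. Otherwise, let $\mathcal S$ be the set of rows used, so that $|\mathcal S|\le kr\le n/2$. The vector $v=e_0-\sum_{i\in\mathcal S}e_i$ is orthogonal to these rows, and hence to $x_{k+1}$. Also $\langle v,u\rangle\ge1/2$ and $\|v\|^2\le kr+1\le2kr$, since $k\ge1$ by Step 1. For every realization,
$$\|x_{k+1}-x^\dagger\|^2\ge\frac{\langle v,x^\dagger\rangle^2}{\|v\|^2}\ge\frac{2^{-2p-4}}{kr}.$$
It follows that $kr\ge2^{-2p-4}M^{-2}T^{2p}$. This completes the proof. □

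## 5. Application to an inverse source problem

We consider a continuous version of the elliptic example in [2]. Let $\Omega$ be a bounded convex domain in $\mathbb R^2$ or $\mathbb R^3$, and let $u\in H_0^1(\Omega)$ solve $-\Delta u=x^\dagger$. The source $x^\dagger\in L^2(\Omega)$ is to be recovered from noisy values of $u$ at $n$ points.

Elliptic regularity and the Sobolev embedding give $\|u\|_{L^\infty}\le c_\Omega\|x^\dagger\|_{L^2}$. After division by $c_\Omega$, Assumption 2.1 holds for any number and placement of the points.

Suppose that Assumption 2.2 holds, that $l=r=\sqrt n$, and that $T=\delta^{-2/(2p+1)}\ge n(\ln\ln(16+l))^2$. The general guarantees for order-optimal reconstruction then compare as follows.

| Method using fixed blocks | Order of the number of block steps |
|---|---|
| Landweber iteration [1] | $n^{1/2}\,T$ |
| Semi-iterative methods [7] | $n^{1/2}\sqrt T$ |
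| Accelerated finite-sum solvers [8, 11] within iterated Tikhonov regularization | $n^{1/4}\sqrt T$, up to logarithms |
| Theorem 2.7 | $\sqrt T$ |

The partition behind the last line depends only on the domain and the measurement points. It can be reused for every source, every exponent $p$ and every noise level in this range.
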